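\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\LiiP}{\mathrm{LiiP}}
\newcommand{\LiP}{\mathrm{LiP}}
\newcommand{\kn}[2]{#1\,\mathsf{k}\,#2}
\newcommand{\sg}[2]{\{\![#1]\!\}_{#2}}
\newcommand{\msgs}{\mathrm{msgs}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\R}[1]{\mathrel{R_{#1}}}

\title{Adequacy of the Logic of Instant Interactive Proofs\\
  \Large(A Short Proof without Maximally Consistent Sets)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Kramer's Logic of instant
interactive Proofs (LiiP) is sound and complete for its abstract
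Kripke-semantics. The states of our counter-model are deductively closed sets
that need only decide the subformulas of the formula to be refuted. Finitely
many case distinctions thus replace Lindenbaum's construction, and the frame
conditions are read off the axioms and rules without any derived modal law.
A separate step makes the agents' data bases finite, which the definition of
the semantics asks for and the original canonical model does not provide.
We also show that, with at least two agents, LiiP with proof extension is
strictly stronger than the logic LiP of persistent proofs as axiomatised in
the same paper.
\end{abstract}

\section{Introduction}
This paper is about the adequacy theorem for the Logic of instant interactive
Proofs (LiiP) of Kramer \cite[Theorem~3]{LiiP}. LiiP is a modal logic in which
messages serve as proofs. Its modalities say that a message $M$ can prove a
statement to an agent $a$ before a community $\C$, and its distinguished atoms
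say that an agent knows a message. The theorem identifies the deducible
formulas with those that are valid in all Kripke-models satisfying five
conditions, the \emph{semantic interface}.

The proof in \cite[Appendix~A]{LiiP} builds the canonical model of maximally
consistent sets. It rests on Lindenbaum's construction and on three derived
laws (regularity, proof conjunction, and authentic knowledge), for whose
deductions it refers to \cite{LiP}. Our aim is to do without all of these.

\subsection{Contribution}\label{section:contribution}
Our proof still builds a model from sets of formulas. It is simpler for two
reasons.
\begin{enumerate}
\item \emph{Maximality is unnecessary.} The interface conditions follow from
  inclusions between deductively closed sets. A state has to choose between a
  formula and its negation only in the negation case of the truth lemma, and
  there only finitely many formulas matter. One elementary lemma
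  (Lemma~\ref{lemma:cases}) then yields the refuting state, the modal case of
  the truth lemma, and the one interface condition that quantifies over all
  states in its premise.
\item \emph{Derived modal laws are unnecessary.} Necessitation and Kripke's law
  say directly that removing a modality from a deductively closed set leaves a
  deductively closed set. A single application of peer review gives both
  interface conditions on signatures.
\end{enumerate}
This suffices for all that the original adequacy proof establishes. However,
data bases are declared finite in \cite[Definition~3]{LiiP}, whereas those of
the canonical model are infinite. We close this gap with a short additional
step, so that the theorem is proved whether or not finiteness is required.
As in \cite{LiiP}, adequacy refers to the abstract interface, and not to the
concrete accessibility relation that is also defined there.

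The other principal statement of that paper, the reconstruction of LiP from
LiiP \cite[Theorem~4]{LiiP}, needs a correction when there are at least two
agents. We supply it in Theorem~\ref{theorem:LiP}.

\subsection{Roadmap}
Section~\ref{section:LiiP} recalls the axioms and the semantics, proves one
lemma about each, and states the adequacy theorem. Its proof is in
Appendix~\ref{appendix:adequacy}, which can be read straight afterwards.
Section~\ref{section:LiP}, on LiP, is independent of that proof. Related work
is discussed in Section~\ref{section:conclusion}.

\section{Logic of instant interactive Proofs}\label{section:LiiP}
Definitions~\ref{definition:language}, \ref{definition:axioms}, and
\ref{definition:model} are those of \cite{LiiP} in lighter notation. In
particular, $[M,a,\C]\phi$ stands for Kramer's $M::_{a}^{\C}\phi$.

\begin{definition}[Language]\label{definition:language}
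Let $\A$ be a finite non-empty set of \emph{agent names} $a,b,c$, let $\C$
range over its subsets, and let $B$ range over a possibly empty set of atomic
data. \emph{Messages} and \emph{formulas} are given by
\[
  M ::= a \mid B \mid \sg{M}{a} \mid (M,M),
  \qquad
  \phi ::= P \mid \neg\phi \mid \phi\land\phi \mid [M,a,\C]\phi .
\]
Here $\sg{M}{a}$ is $M$ signed by $a$, and $P$ ranges over a denumerable set of
atoms that contains all expressions $\kn{a}{M}$ (``$a$ knows $M$''). The other
connectives are the usual abbreviations. A triple $\ell=(M,a,\C)$ is a
\emph{label}.
\end{definition}

\begin{definition}[Axioms and rules]\label{definition:axioms}
$\LiiP$ is the least set of formulas that contains
\begin{itemize}
\item all instances of classical tautologies
\item the \emph{term axioms} $\kn{a}{a}$, \
  $\kn{a}{M}\to\kn{a}{\sg{M}{a}}$, \
  $\kn{a}{\sg{M}{b}}\to\kn{a}{(M,b)}$, and
  $(\kn{a}{M}\land\kn{a}{M'})\leftrightarrow\kn{a}{(M,M')}$
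\item $[\ell](\phi\to\psi)\to([\ell]\phi\to[\ell]\psi)$ \quad(Kripke's law, K)
\item $[M,a,\C]\phi\to(\kn{a}{M}\to\phi)$ \quad(epistemic truthfulness)
\item $\bigwedge_{b\in\C\cup\{a\}}\bigl([(M,b),a,\C]\phi\to
  [\sg{M}{a},b,\C\cup\{a\}](\kn{a}{M}\land[M,a,\C]\phi)\bigr)$\\
  (nominal peer review)
\item $[M,a,\C\cup\C']\phi\to[M,a,\C]\phi$ \quad(group decomposition)
\end{itemize}
and that is closed under \emph{modus ponens} and the rules
\begin{itemize}
\item from $\phi$ infer $[\ell]\phi$ \quad(necessitation)
\item from $\kn{a}{M}\leftrightarrow\kn{a}{M'}$ infer
  $[M,a,\C]\phi\leftrightarrow[M',a,\C]\phi$\\ (epistemic bitonicity).
\end{itemize}
We write $\vdash\phi$ for $\phi\in\LiiP$.
\end{definition}

\begin{definition}[Filters]
A \emph{filter} is a set of formulas that includes $\LiiP$ and is closed under
\emph{modus ponens}. It may be inconsistent. A filter is \emph{$\phi$-decisive}
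if, for each subformula $\chi$ of $\phi$, it contains exactly one of $\chi$ and
$\neg\chi$. For a filter $X$, a formula $\chi$, and a label $\ell$, let
\[
  X+\chi := \{\psi \mid (\chi\to\psi)\in X\},
  \qquad
  X/\ell := \{\psi \mid [\ell]\psi\in X\}.
\]
\end{definition}

By propositional logic, $X+\chi$ is a filter that includes $X\cup\{\chi\}$.
The set $X/\ell$ is a filter too: it includes $\LiiP$ by necessitation, and it
is closed under \emph{modus ponens} by K.

\begin{lemma}[Finite case distinction]\label{lemma:cases}
Fix $\phi$. A formula belongs to a filter $X$ if and only if it belongs to every
$\phi$-decisive filter that includes $X$.
\end{lemma}
\begin{proof}
For the non-trivial direction, let $\psi\notin X$. For any $\chi$, one of
$X+\chi$ and $X+\neg\chi$ omits $\psi$, since otherwise $X$ would contain
$\chi\to\psi$ and $\neg\chi\to\psi$, and hence $\psi$. Enlarge $X$ in this way
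once for each subformula $\chi$ of $\phi$. The resulting filter omits $\psi$.
It contains $\chi$ or $\neg\chi$ for each such $\chi$, and not both, because it
omits $\psi$.
\end{proof}

We turn to the semantics. Call a set $D$ of messages \emph{$a$-closed} if it
obeys the term axioms for $a$. That is, $a\in D$; if $M\in D$ then
$\sg{M}{a}\in D$; if $\sg{M}{b}\in D$ then $(M,b)\in D$; and $(M,M')\in D$
exactly when $M,M'\in D$. Such a set is closed under subterms. Let $\cl_a(D)$
be the least $a$-closed superset of $D$.

\begin{definition}[Kripke-models]\label{definition:model}
A \emph{pre-model} consists of a non-empty set $\St$ of states, a set
$\msgs_a(s)$ of messages (a \emph{data base}) for each agent $a$ and state $s$,
a relation $R_\ell$ on $\St$ for each label $\ell$, and a set
$\Val(P)\subseteq\St$ for each atom $P$, subject to the following. Let
$K_a(s):=\cl_a(\msgs_a(s))$, and write $M\equiv_a M'$ if, for all $s\in\St$,
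$M\in K_a(s)$ exactly when $M'\in K_a(s)$. We require
$\Val(\kn{a}{M})=\{s\mid M\in K_a(s)\}$ and the \emph{semantic interface}:
\begin{itemize}
\item[(I1)] if $\C\subseteq\C'$ then $R_{M,a,\C}\subseteq R_{M,a,\C'}$
\item[(I2)] if $M\equiv_a M'$ then $R_{M,a,\C}=R_{M',a,\C}$
\item[(I3)] if $M\in K_a(s)$ then $s\R{M,a,\C}s$
\item[(I4)] if $s\R{\sg{M}{a},b,\C}t$ then $M\in K_a(t)$
\item[(I5)] if $b\in\C\cup\{a\}$ and
  $s\R{\sg{M}{a},b,\C\cup\{a\}}t\R{M,a,\C}u$ then $s\R{(M,b),a,\C}u$.
\end{itemize}
A \emph{model} is a pre-model whose data bases are all finite. Satisfaction is
standard: $s\models P$ means $s\in\Val(P)$, the connectives are classical, and
$s\models[\ell]\phi$ means that $t\models\phi$ whenever $s\R{\ell}t$.
\end{definition}

The next lemma is needed only to pass from pre-models to models.

\begin{lemma}[Generation of messages]\label{lemma:generation}
Let $T\supseteq\A$ be a set of messages closed under subterms, and let $G_a$ be
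the closure of $T$ under pairing and signing by $a$.
\begin{enumerate}
\item If $\sg{M}{a}\in G_b$ then $M\in G_a$.
\item If $D$ is $a$-closed then $\cl_a(D\cap T)=D\cap G_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, either $\sg{M}{a}\in T$, and then $M\in T$, or else $a=b$ and
$M\in G_b$. For 2, $G_a$ is closed under subterms and contains all names. So
$G_a$ is $a$-closed, as is $D\cap G_a$, which gives $\subseteq$. Conversely, a
message in $D\cap G_a$ is built by pairing and signing by $a$ from subterms
that lie in $T$, and these subterms also lie in $D$.
\end{proof}

\begin{theorem}[Axiomatic adequacy]\label{theorem:adequacy}
For every formula $\phi$, the following are equivalent:
\begin{enumerate}
\item $\vdash\phi$;
\item $\phi$ is true at every state of every pre-model;
\item $\phi$ is true at every state of every model.
\end{enumerate}
\end{theorem}
\begin{proof}
Trivially 2 implies 3. We show that 1 implies 2 in
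Appendix~\ref{appendix:soundness}, that 2 implies 1 in
Appendix~\ref{appendix:completeness}, and that 3 implies 2 in
Appendix~\ref{appendix:finite}.
\end{proof}

\section{LiP and the extension of LiiP}\label{section:LiP}
Let $\LiiP^{+}$ be LiiP with the additional axiom schema of \emph{proof
extension}, $[M,a,\C]\phi\to[(M,M'),a,\C]\phi$. By LiP we mean the system
described in \cite[Section~2]{LiiP}, written with the same modality as LiiP.
(The current version of \cite{LiP} has somewhat different axioms.) It results
from Definition~\ref{definition:axioms} on replacing K, nominal peer review,
and bitonicity by, respectively,
\begin{itemize}
\item $[M,a,\C](\phi\to\psi)\to([M',a,\C]\phi\to[(M,M'),a,\C]\psi)$ \quad(GK)
\item \emph{plain peer review}, which has $M$ in place of $(M,b)$
\item \emph{antitonicity}: from $\kn{a}{M}\to\kn{a}{M'}$ infer
  $[M',a,\C]\phi\to[M,a,\C]\phi$.
\end{itemize}
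According to \cite[Theorem~4]{LiiP} and its proof, $\LiiP^{+}$ and LiP differ
only in notation. That proof does not deduce nominal peer review in LiP, and in
general this cannot be done.

\begin{theorem}[Proof extension]\label{theorem:LiP}
$\LiiP^{+}$ is the logic obtained by adding nominal peer review to the axioms
of $\LiP$. It equals $\LiP$ if $|\A|=1$, and it strictly includes $\LiP$ if
$|\A|\geq2$.
\end{theorem}
\begin{proof}
Abbreviate $[M,a,\C]$ to $[M]$. If $\kn{a}{M}\to\kn{a}{M'}$ is deducible, so is
$\kn{a}{(M',M)}\leftrightarrow\kn{a}{M}$. Proof extension and bitonicity then
lead from $[M']\phi$ through $[(M',M)]\phi$ to $[M]\phi$, which is
antitonicity. Conversely, antitonicity gives bitonicity and, by unpairing,
proof extension. Given antitonicity, K yields GK (pass from $[M]$ and $[M']$ to
$[(M,M')]$), GK yields K (pass from $[(M,M)]$ to $[M]$), and nominal peer
review yields plain peer review (pass from $[M]$ to $[(M,b)]$). This proves the
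first claim. If $\A=\{a\}$, plain peer review also yields nominal peer review
(pass from $[(M,a)]$ to $[M]$).

Now let $a\neq b$. Put $D_b:=\cl_b(\{\sg{a}{a}\})$, and $D_c:=\cl_c(\emptyset)$
for $c\neq b$. Assign classical truth values by reading $\kn{c}{M}$ as
$M\in D_c$ and $[M,c,\C]\phi$ as $\kn{c}{M}\to\phi$. The only signed message
known to an agent other than its signer is $\sg{a}{a}$. So whenever anyone
knows $\sg{M}{c}$, agent $c$ knows $M$, and this makes plain peer review true.
The term axioms are true by closure. The other axioms of LiP follow from them
propositionally under this reading, and its rules preserve truth. Yet for a
contradiction $\bot$, the consequence
\[
  [(a,b),a,\{b\}]\bot\to[\sg{a}{a},b,\{a,b\}](\kn{a}{a}\land[a,a,\{b\}]\bot)
\]
of nominal peer review is false, because $(a,b)\notin D_a$,
$\sg{a}{a}\in D_b$, and $a\in D_a$.
\end{proof}

\section{Conclusion}\label{section:conclusion}
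The adequacy of LiiP needs neither maximally consistent sets nor derived modal
laws, and it holds with finite data bases. We do not claim that the state
spaces of our counter-models are finite.

We end with related work. The closest is the original proof \cite{LiiP}, the
only earlier proof of this theorem known to us. We keep its soundness argument
and its definitions of the data bases and relations of a syntactic model.
Kramer's completeness proofs for the companion logics \cite{LiP,LDiiP} also use
maximally consistent sets.

The use of partial states in modal logic goes back at least to Humberstone
\cite{Humberstone}. Holliday \cite[Sections~5.5 and~7.4]{Holliday} builds
canonical frames from all proper filters, with the accessibility relation used
here, and obtains completeness for Lemmon--Scott axioms. In that semantics,
negation quantifies over refinements of a state, whereas LiiP requires the
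classical clause. We recover the classical clause by deciding the subformulas
of one formula, an idea familiar from filtration and finitary completeness
proofs \cite{BdRV}. Unlike in those proofs, our states retain all their other
formulas, which is why no closure set has to be designed for (I5). Finally,
Lemma~\ref{lemma:generation} is a case of the familiar separation of message
derivation into analysis and synthesis, as in Paulson \cite{Paulson}. Our
proofs assume no result from these works.

\appendix
\section{Proof of axiomatic adequacy}\label{appendix:adequacy}

\subsection{Soundness}\label{appendix:soundness}
Fix a pre-model, and consider the formulas true at all its states. As in any
Kripke-model, they include the tautologies and K, and they are closed under
\emph{modus ponens} and necessitation. They include the term axioms because
each $K_a(s)$ is $a$-closed, group decomposition by (I1), and epistemic
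truthfulness by (I3). They are closed under bitonicity by (I2), since the truth
of its premise at all states means $M\equiv_a M'$. For nominal peer review, let
$b\in\C\cup\{a\}$, $s\models[(M,b),a,\C]\phi$, and
$s\R{\sg{M}{a},b,\C\cup\{a\}}t$. Then $t\models\kn{a}{M}$ by (I4), and
$t\models[M,a,\C]\phi$ by (I5). \qed

\subsection{Completeness}\label{appendix:completeness}
Let $\phi\notin\LiiP$. Take the $\phi$-decisive filters as states. By
Lemma~\ref{lemma:cases} for the filter $\LiiP$, some state omits $\phi$. Put
\begin{gather*}
  \msgs_a(X):=\{M\mid\kn{a}{M}\in X\},
  \qquad
  \Val(P):=\{X\mid P\in X\},\\
  X\R{\ell}Y \quad\text{if and only if}\quad X/\ell\subseteq Y .
\end{gather*}
By the term axioms, $\msgs_a(X)$ is $a$-closed. So it equals $K_a(X)$, and
$\Val(\kn{a}{M})$ is as required.

\paragraph{Truth.}
For all subformulas $\chi$ of $\phi$ and all states $X$, we have $X\models\chi$
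if and only if $\chi\in X$. This follows by induction on $\chi$. Atoms and
conjunctions are immediate, and negations are covered by decisiveness. For
modalities, Lemma~\ref{lemma:cases} for the filter $X/\ell$ says that
$[\ell]\psi\in X$ if and only if $\psi\in Y$ whenever $X\R{\ell}Y$. Thus $\phi$
is false at some state.

\paragraph{Interface.}
\begin{itemize}
\item[(I1)] If $\C\subseteq\C'$, group decomposition gives
  $X/(M,a,\C')\subseteq X/(M,a,\C)$.
\item[(I2)] If $M\equiv_a M'$, every state that contains $\kn{a}{M}$ contains
  $\kn{a}{M'}$. So $\vdash\kn{a}{M}\to\kn{a}{M'}$, by Lemma~\ref{lemma:cases}
  for the filter $\LiiP+(\kn{a}{M})$. The converse implication is symmetric,
  and bitonicity gives $X/(M,a,\C)=X/(M',a,\C)$.
\item[(I3)] If $\kn{a}{M}\in X$, epistemic truthfulness gives
  $X/(M,a,\C)\subseteq X$.
\item[(I4,5)] Let $b\in\C\cup\{a\}$ and $X\R{\sg{M}{a},b,\C\cup\{a\}}Y$. By
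  nominal peer review, $Y$ contains $\kn{a}{M}\land[M,a,\C]\psi$ for every
  $\psi$ in the filter $X/((M,b),a,\C)$. As filters are non-empty,
  \[
    \kn{a}{M}\in Y
    \qquad\text{and}\qquad
    X/((M,b),a,\C)\subseteq Y/(M,a,\C).
  \]
  The first statement gives (I4) for $\C=\A$, where $b$ is unrestricted, and
  hence for every $\C$ by (I1). The second gives (I5).
\end{itemize}
So we have a pre-model that refutes $\phi$. \qed

\subsection{Finite data bases}\label{appendix:finite}
Let $\phi$ be false at some state of a pre-model. Adjoin a new state $\omega$ at
which every data base contains all messages, and add just the pair
$(\omega,\omega)$ to every relation. This preserves each $\equiv_a$, the
interface, and truth at the old states.

Let $T$ be the finite set of all agent names and all subterms of messages
occurring in $\phi$, and let $G_a$ be as in Lemma~\ref{lemma:generation}. On
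the same states, define
\[
  \msgs'_a(s):=K_a(s)\cap T,
  \qquad
  R'_{M,a,\C}:=
  \begin{cases}
    R_{M,a,\C} & \text{if $M\in G_a$,}\\
    \emptyset & \text{otherwise.}
  \end{cases}
\]
The new data bases are finite, and $K'_a(s)=K_a(s)\cap G_a$ by
Lemma~\ref{lemma:generation}.2. Interpret the atoms $\kn{a}{M}$ by $K'_a$, and
the other atoms as before. Since $T\subseteq G_a$ for all $a$, the atoms and
modalities of $\phi$ keep their interpretations, so $\phi$ is still refuted.

The interface survives. Condition (I1) is inherited because the case
distinction does not involve $\C$, and (I3) because $K'_a(s)=K_a(s)\cap G_a$.
Condition (I4) is inherited by Lemma~\ref{lemma:generation}.1, and (I5) because
$M\in G_a$ implies $(M,b)\in G_a$. For (I2), let $M$ and $M'$ be equivalent for
$a$ in the new structure. As $K'_a(\omega)=G_a$, both or neither lie in $G_a$.
If neither does, both relations are empty. If both do, then $M\equiv_a M'$ held
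before and neither relation has changed. So we have a model that refutes
$\phi$. \qed

\end{document}
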